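# Deterministic Calibrated Regression at All but a Few Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online forecasts of a cumulative distribution function (CDF) that should be calibrated at each threshold. An adversary can miscalibrate any deterministic forecaster at one threshold of its choice. We ask how many thresholds it can spoil at once, and show that it has a constant budget. We give a deterministic polynomial-time recalibrator whose calibration errors, *summed* over any finite set of thresholds, are asymptotically at most $5/2$ on every data stream. Its average CRPS regret to a baseline is $O(T^{-2/3})$. No deterministic forecaster brings the sum below $1$, and with randomization the best constant is exactly $1/2$. For general families of events, the deterministic budget is within a factor of two of a one-sided discrepancy. For a bivariate CDF evaluated at $k$ points, it is $\Theta(\log^{3/2}k)$ in the worst case.

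## 1 Introduction

A forecast of a real quantity is often read one threshold at a time. One user of a river forecast wants the probability that the water stays below a bridge, and another the probability that it stays below a levee. Deshpande, Marx and Kuleshov [1] accordingly ask that a CDF forecast be calibrated at every threshold, on arbitrary data, while losing no accuracy against a baseline. They also prove that this requires randomization: the adversary of Oakes and Dawid [2], aimed at a single threshold, defeats every deterministic forecaster there.

That argument spoils one threshold. How many can be spoiled at once? One might expect a constant fraction of them, because a single outcome settles the events at all thresholds and the adversary chooses it after seeing the whole forecast.

We show that the total damage is bounded by an absolute constant. Against a suitable deterministic forecaster, at most $5/(2\epsilon)$ thresholds on the whole interval can be kept $\epsilon$-miscalibrated. Against any forecaster, even a randomized one, $\lfloor 1/(2\epsilon)\rfloor$ thresholds can. Randomization decides whether calibration is possible in classification, but by this measure it is worth only a constant factor in regression.

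The reason is that a deterministic forecaster can arrange for its rounding errors to cancel *across thresholds*. How well they can cancel is a question in discrepancy theory.

**Contributions.** First, we define the miscalibration budget and give a deterministic, efficient recalibrator with budget $5/2$ and vanishing regret (Theorem 1). Second, we show that the best deterministic budget is at least $1$ and the best randomized budget is exactly $1/2$ (Theorems 2 and 3). Third, we characterize the deterministic budget for other families of events and apply this to multivariate CDFs (Theorems 4 and 5).

## 2 Background

**Online recalibration.** We use the setting of [1], with outcomes scaled to $[0,1]$. At each step $t=1,2,\dots$:

1. A baseline announces a CDF $F_t$ on $[0,1]$.
2. The forecaster announces a CDF $G_t$.
3. The adversary reveals $y_t\in[0,1]$.

The adversary knows the forecaster's algorithm and the past, but not the coins tossed at step $t$. Against a deterministic forecaster it therefore knows $G_t$.

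Accuracy is measured by the continuous ranked probability score $\ell_{\rm CRPS}(y,G)=\int_0^1(G(z)-\mathbb I\{y\le z\})^2dz$. The regret is
$$R_T=\frac1T\sum_{t\le T}\big(\ell_{\rm CRPS}(y_t,G_t)-\ell_{\rm CRPS}(y_t,F_t)\big).$$

**Calibration error.** The error at a threshold $z\in[0,1)$ is that of [1], with no binning or smoothing:
$$C_T(z)=\frac1T\sum_p\Big|\sum_{t\le T:\,G_t(z)=p}\big(\mathbb I\{y_t\le z\}-p\big)\Big|.$$
Equivalently,
$$T\,C_T(z)=\max_{g:[0,1]\to[-1,1]}\ \sum_{t\le T}g(G_t(z))\big(\mathbb I\{y_t\le z\}-G_t(z)\big).\tag{1}$$
We call $g$ a *test*. By (1), the cumulative error $TC_T(z)$ is subadditive over time intervals.

## 3 The miscalibration budget

For a finite set $Z$ of thresholds, write $C_T(Z)=\sum_{z\in Z}C_T(z)$. This is a sum, so its trivial bound is $|Z|$.

**Definition 1.** A forecaster has *budget* $\beta$ if, against every adversary and with probability one,
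$$\limsup_{T\to\infty}C_T(Z)\le\beta\quad\text{for all finite }Z\subset[0,1).$$

The forecaster is not told $Z$, which may be chosen after all the data are seen. Under budget $\beta$, at most $\beta/\epsilon$ thresholds satisfy $\liminf_TC_T(z)\ge\epsilon$.

## 4 An algorithm with constant budget

We split $[0,1)$ into *cells* $I_i=[\frac{i-1}M,\frac iM)$ for $i=1,\dots,M$. Forecasts are constant on cells and take values in the set $\mathcal V$ of *levels* $v_l=(l-\frac12)/N$, for $l=1,\dots,N$.

### 4.1 Rounding errors can cancel across thresholds

Suppose a gambler stakes $g_i(v)$ on the event at cell $i$ whenever its forecast is $v$. The next lemma caps the winnings over all cells together by a quantity that does not depend on $M$.

**Lemma 1 (Monotone rounding).** *Let $g_1,\dots,g_M:\mathcal V\to\mathbb R$ satisfy $|g_i(v_{l+1})-g_i(v_l)|\le D$. In $O(MN)$ operations one can find levels $p_1\le\dots\le p_M$ and $q\in[0,1]^M$, with $|p_i-q_i|=\frac1{2N}$, such that*
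$$\sum_i g_i(p_i)(o_i-q_i)\le D\quad\text{for every nondecreasing }o\in[0,1]^M.\tag{2}$$
*There is also a randomized choice of $p$ for which, for each such $o$, the sum has mean at most $0$ and ranges over an interval of length at most $ND$.*

*Proof.* By dynamic programming, find integers $0\le l_1\le\dots\le l_M\le N$ maximizing $\sum_i\sum_{l=1}^{l_i}g_i(v_l)$. Put $q_i=l_i/N$ and $B_l=\{i:l_i=l\}$. Lowering a prefix of a block $B_l$ by one, or raising a suffix by one, keeps the sequence monotone. Optimality therefore gives:

- (P) For $l\ge1$, every prefix of $B_l$ has $\sum g_i(v_l)\ge0$.
- (S) For $l<N$, every suffix of $B_l$ has $\sum g_i(v_{l+1})\le0$.

Set $p_i=v_1$ on $B_0$ and $p_i=v_N$ on $B_N$. Cut each other block $B_l$ into a prefix, which gets $v_l$, and a suffix, which gets $v_{l+1}$. Every choice of cuts gives a monotone $p$.

Let $\Sigma_l=\sum_{i\in B_l}g_i(p_i)$. As the cut moves across $B_l$ from left to right, $\Sigma_l$ starts nonpositive by (S), ends nonnegative by (P), and changes by at most $D$ at each move.

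Put $e_0=0$ and $e_l=e_{l-1}+\Sigma_l$. For $l=1,\dots,N-1$ in turn, take the first cut with $e_l\ge-D/2$. If $|e_{l-1}|\le D/2$, such a cut exists and gives $e_l\le D/2$. Hence $|e_l|\le D/2$ for all $l<N$.

Now define
$$S_j=\sum_{i\le j}g_i(p_i)-\Sigma_0,\qquad j_l=|B_0|+\dots+|B_l|,$$
so that $S_{j_l}=e_l$ for $l<N$. If position $j$ is in block $B_l$ at or before its cut, then $S_j\ge e_{l-1}$ by (P). If it is at or after the cut, then $S_j\ge e_l$ by (S). The first bound also covers $B_N$, and the second covers $B_0$. Thus $S_j\ge-D/2$ for all $0\le j\le M$.

Since $q_i=\frac1N\sum_{l=0}^{N-1}\mathbb I\{i>j_l\}$,
$$\sum_ig_i(p_i)\big(\mathbb I\{i>j\}-q_i\big)=\frac1N\sum_{l=0}^{N-1}e_l-S_j\le D.\tag{3}$$
Every nondecreasing $o$ is a convex combination of the vectors $(\mathbb I\{i>j\})_i$, which proves (2).

For the randomized version, mix two adjacent cuts in each nonempty interior block so that $\mathbb E\Sigma_l=0$. Then $\mathbb Ee_l=0$. Each position is weakly on the same side of both cuts, so $\mathbb ES_j\ge0$, and (3) has nonpositive mean. Fewer than $N$ coordinates of $p$ are random, and each changes the sum by at most $D$. ∎

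### 4.2 Bounded winnings give calibration and low regret

As in defensive forecasting [3], we play against a mixture of bettors. A bettor with stake function $s:\mathcal V\to\mathbb R$ has its capital multiplied by $1+s(p)r$ when level $p$ is announced and the residual is $r$. Each cell has the following bettors, where $f_{ti}=F_t(\frac{i-1}M)$.

| Bettor | Initial capital | Stake $s(v)$ |
|---|---|---|
| Idle | $1$ | $0$ |
| One for each $\sigma\in\{\pm1\}^{\mathcal V}$ | $2^{-N}/M$ | $\sigma(v)/N$ |
| Baseline | $1/M$ | $(f_{ti}-v)/4$ |

**Algorithm 1.** For $N=16,32,64,\dots$, set $M=N^3$, reset all bettors, and run an epoch of $N^3$ steps. At each step:

1. Observe $F_t$. Let $g_i$ be the capital-weighted average of the stake functions in cell $i$.
2. Obtain $p$ and $q$ from Lemma 1 with $D=2/N$.
3. Announce the CDF $G_t$ equal to $p_i$ on $I_i$, with $G_t(1)=1$.
4. Observe $y_t$. Let $o_i$ be $1$, $\frac12$ or $0$ according as $y_t$ is left of, inside or right of $I_i$.
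5. Update the bettors of cell $i$ with the residual $r_i=o_i-q_i$.

The sign bettors need not be enumerated. Their total capital is $\frac1M\prod_v\frac12(w_v^++w_v^-)$, where $w^\pm_v$ is the product of $1\pm r_i/N$ over past steps with $p_i=v$. Their capital-weighted stake at $v$ is $\frac1N\cdot\frac{w_v^+-w_v^-}{w_v^++w_v^-}$. Step $T$ therefore takes $O(MN)=O(T^{4/3})$ arithmetic operations.

**Lemma 2 (One epoch).** *Measure $C_t$ and $R_t$ over the first $t$ steps of an epoch. If $Z$ has at most one point in each cell, then*
$$t\,C_t(Z)\le\tfrac52t+4N^2|Z|.$$
*Moreover, $tR_t\le7N$.*

The idea is that Lemma 1 limits the growth of the *product* of the cells' capitals. The idle bettors keep each factor at least one, so few cells can become rich. Appendix A gives the proof and combines the epochs into our main result.

**Theorem 1.** *Algorithm 1 is deterministic and has budget $5/2$. On every data stream:*

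1. *For all $T$ and all finite $Z$ whose points are at least $\rho$ apart,*
$$C_T(Z)\le\frac52+O\Big(|Z|\Big(T^{-1/3}+\frac1{\rho T}\Big)\Big).$$
2. *$R_T\le O(T^{-2/3})$ and $\int_0^1C_T(z)\,dz=O(T^{-1/3})$.*
3. *For Lebesgue-almost every $z$, $C_T(z)=O(T^{-1/3})$ as $T\to\infty$.*

*The constants in parts 1 and 2 are absolute.*

The two rates in part 2 cannot both be improved, even with randomization. On outcomes in $\{0,1\}$, reading the forecasts at one uniformly random threshold gives a binary recalibrator. On data independent of that threshold, its expected calibration error and squared-loss regret are the expectations of $\int C_T$ and $R_T$. Hu, Tian and Yang [4] prove, with an oblivious adversary, that binary error $\epsilon$ with regret $\epsilon^2$ requires $T=\Omega(\epsilon^{-3})$.

## 5 Lower bounds and the value of randomization

**Theorem 2.** *Fix $m\ge2$ and any set $Z$ of $2(m-1)$ thresholds. For every deterministic forecaster, some data stream gives $C_T(Z)\ge1-1/m$ for all $T$. Hence every deterministic budget is at least $1$.*

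**Theorem 3.** *The smallest budget of a randomized forecaster is exactly $1/2$.*

1. *Algorithm 1 with the randomized version of Lemma 1 has budget $1/2$.*
2. *Let $\epsilon_1,\dots,\epsilon_k>0$ sum to $1/2$. There is an adversary such that, against any forecaster, almost surely some thresholds $z_1<\dots<z_k$ satisfy $\liminf_TC_T(z_i)\ge\epsilon_i$ for all $i$.*

Both proofs are in Appendix B. Part 2 also fixes the order of quantifiers in the goal of [1]. Almost sure calibration can hold at each fixed threshold, but it cannot hold at all thresholds simultaneously.

## 6 Applications

### 6.1 Many decision-makers

Suppose an agent at each $z\in Z$ best-responds to $G_t(z)$, with a loss in $[0,1]$ that depends on its action and on $o=\mathbb I\{y_t\le z\}$. The loss difference between its response to a forecast $p$ and any other action is affine in $o$. This function has slope at most $2$ in absolute value and is nonpositive at $o=p$. So the agent's average swap regret is at most $2C_T(z)$.

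Under Algorithm 1, the average swap regrets of all the agents therefore add up to at most $5+o(1)$, however many agents there are.

### 6.2 General events

Consider $k$ events on a finite outcome space. Let $a_y\in\{0,1\}^k$ record which events contain $y$, and let $A$ be the matrix with rows $a_y$. A forecast distribution assigns the events a vector of probabilities in $\mathcal P=\operatorname{conv}\{a_y\}$. We assume that $\mathcal P$ has nonempty interior and that some row is zero.

Let $\beta(A)$ be the infimum, over deterministic forecasters with values in $\mathcal P$, of the worst-case limit superior of the sum of the $k$ calibration errors. Define the *one-sided discrepancy*
$$\operatorname{disc}^+(A)=\sup_{q\in\mathcal P}\ \sup_{\alpha,\alpha'\in[0,1]^k}\ \min_{\chi:\ \chi_i\in\{\alpha_i,-\alpha'_i\}}\ \max_y\ \langle\chi,a_y-q\rangle.$$

**Theorem 4.** $\operatorname{disc}^+(A)\le\beta(A)\le2\operatorname{disc}^+(A)$.

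### 6.3 Multivariate outcomes

For a finite $Z\subset\mathbb R^d$, take the events $\{y\le z\}$ for $z\in Z$, in the coordinatewise order. There are finitely many distinct rows, and one is zero. The rows with $y\in Z$ form a unitriangular matrix when suitably ordered, so our assumptions hold. Let $\beta_d(k)$ be the largest value of $\beta(A)$ over $|Z|\le k$.

Theorems 1 and 2 give $\beta_1(k)=\Theta(1)$. A bounded budget turns out to be special to one dimension.

**Theorem 5.** *We have $\beta_2(k)=\Theta(\log^{3/2}k)$. For fixed $d\ge3$,*
$$\Omega(\log^{d-1}k)\le\beta_d(k)\le O(\log^{d-1/2}k).$$

Appendix C proves Theorems 4 and 5.

## 7 Discussion

**Adversarial calibration methods.** The table compares the closest guarantees.

| Method | Outcome | Deterministic | Calibration | Average regret |
|---|---|---|---|---|
| Deshpande et al. [1] | Real | No | $\epsilon$ at each fixed threshold | $\epsilon$ |
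| Marx et al. [5] | Compact space | Yes | Continuous tests | $O(T^{-1/2})$ |
| Hu et al. [4] | Binary | No | $O(T^{-1/3})$ in expectation | $O(T^{-2/3})$ |
| Theorem 1 | Real | Yes | $O(T^{-1/3})$ at almost every threshold, and budget $5/2$ | $O(T^{-2/3})$ |

A bound on the error averaged over thresholds would allow infinitely many of them to stay badly miscalibrated. The budget rules this out.

**Limitations.** We place the optimal deterministic budget in $[1,5/2]$ but do not determine it. For $d\ge3$, a factor of $\sqrt{\log k}$ remains in Theorem 5. The forecaster of Theorem 4 knows its events in advance, and we claim neither efficiency nor a regret bound for it.

## 8 Previous work & conclusion

Foster and Vohra [6] showed that randomization makes calibration possible. Kuleshov and Ermon [7] added regret to a baseline, and [4] obtained the optimal pair of binary rates quoted above. Like [4], we weight the calibration and regret objectives on different scales. Noarov et al. [8] give randomized vector forecasts that are unbiased on prescribed events, which covers any fixed finite set of thresholds.

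Earlier deterministic guarantees relax the criterion. They use continuous tests [3, 5, 9], two nearby forecasts [10], or distance to calibration [11]. We keep the original criterion and bound where it fails. In the batch setting, Noarov and Roth [12] derandomize a predictor by spreading its rounding over contexts, a role that thresholds play here.

Several of our tools are classical. Conditions (P) and (S) are the optimality conditions of isotonic regression, and the bounded running sum resembles the rounding used in ring loading [13]. Theorem 3 uses the nested intervals behind the online hardness of learning thresholds [14].

Theorem 5 draws on work on Tusnády's problem, which concerns the two-sided discrepancy of boxes [15, 16]. Wei [17] recently proved the tight planar lower bound using random point sets; see [18] for higher dimensions. We need a one-sided bound, which is a stronger statement than the two-sided one, and we prove it with random points as well.

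**Conclusion.** The impossibility of deterministic calibration costs a CDF forecaster only a constant amount of error over all thresholds together. Randomization lowers this constant but cannot remove it. For other families of events, the cost is governed by their discrepancy.

## Appendix A: Correctness of the algorithm

### A.1 Proof of Lemma 2

Let $W_i$ be the total capital in cell $i$ after $t$ steps, and let $\gamma_\tau=\sum_ig_i(p_i)r_i$ at step $\tau$. Every stake function changes by at most $2/N$ between adjacent levels, and $o$ is nondecreasing. Lemma 1 therefore gives $\gamma_\tau\le2/N$.

Each step multiplies the capital of cell $i$ by $1+g_i(p_i)r_i$, and its initial value is $1+2/M$. Hence
$$\sum_i\ln W_i\le2+\sum_{\tau\le t}\gamma_\tau,\qquad \ln W_i\ge0,\tag{4}$$
where the second inequality is due to the idle bettor. All stakes lie in $[-\frac14,\frac14]$, and on this range $\ln(1+u)\ge u-u^2$.

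**Calibration.** Let $E_i=\sum_v|\sum_{\tau:\,p_{\tau i}=v}r_{\tau i}|$. The capital of the best sign bettor shows that
$$\ln W_i\ge-N\ln2-\ln M+E_i/N-t/N^2.$$
Let $n_i$ count the outcomes that fall in $I_i$. For $z\in I_i$, the label $\mathbb I\{y_\tau\le z\}$ equals $o_i$ except at those $n_i$ steps, where it differs by $\frac12$. Using $t\le N^3$ and $M\le2^N$,
$$tC_t(z)\le E_i+\frac t{2N}+\frac{n_i}2\le N\ln W_i+\frac{n_i}2+3N^2.$$
Sum over a nonempty $Z$, and use (4), $\sum_in_i\le t$ and $2N\le N^2$. This gives
$$tC_t(Z)\le N\sum_{\tau\le t}\gamma_\tau+\frac t2+4N^2|Z|.\tag{5}$$
The first term is at most $2t$, as required.

**Regret.** Fix a cell and a step, and put $\delta=f-p$. Then
$$(p-o)^2-(f-o)^2=\Big(2\delta r-\frac{\delta^2}2\Big)+\Big(2\delta(q-p)-\frac{\delta^2}2\Big)\le8\ln\Big(1+\frac{\delta r}4\Big)+\frac1{2N^2}.$$
The baseline bettor's capital is at most $W_i$. So the sum of these terms over time is at most $8\ln W_i+8\ln M+N/2$.

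It remains to compare with the CRPS. Replacing $F_\tau(z)$ by $f_{\tau i}$ on each cell changes one step's regret by at most $2/M$, since $F_\tau$ is monotone. Replacing the labels by $o_i$ then changes it by at most $1/M$. Averaging over cells,
$$tR_t\le\frac8M(2+2N^2)+8\ln M+\frac N2+3\le7N.\qquad∎$$

### A.2 Proof of Theorem 1

Up to time $T$, the values of $N$ grow geometrically and are $O(T^{1/3})$.

*Part 1.* Epochs with $M\ge1/\rho$ put the points of $Z$ in different cells, so Lemma 2 applies to them. The other epochs have total length $O(1/\rho)$ and cost at most $|Z|$ per step. Add these bounds using subadditivity.

*Part 2.* The regret bounds add up to $O(T^{1/3})$. Next, apply Lemma 2 to $Z=\{u+\frac{i-1}M:i\le M\}$ and average over $u\in[0,1/M)$. This gives $t\int C_t\le\frac52+4N^2$ in each epoch, and these bounds add up to $O(T^{2/3})$.

*Part 3.* Inspect each epoch at the $N$ positive multiples of $N^2$. By Lemma 2, at each inspection at most $5N/2$ cells contain a threshold with $tC_t(z)>5N^2$. Over all inspections, these cells have total length at most $5/(2N)$, which is summable over epochs.

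By Borel–Cantelli, almost every $z$ avoids them in all late epochs. Its cumulative error in each such epoch stays below $6N^2$, since it grows by at most $N^2$ between inspections. ∎

## Appendix B: Lower bounds and randomized forecasts

### B.1 Proof of Theorem 2

Write $Z=\{z_1<z'_1<\dots<z_{m-1}<z'_{m-1}\}$, and set $z_m=1$ and $c=1-2/m$. At $z_j$, use the test equal to $+1$ below $j/m$ and $-1$ otherwise. At $z_j'$, use the constant test $-c$.

Given the forecast $G$, let $\sigma_j$ be the value of the test at $z_j$. Put $\chi_j=\sigma_j-c$, which has the sign of $\sigma_j$. For $0\le l<m$, the outcome $z_{l+1}$ gives the label $\mathbb I\{j>l\}$ at both $z_j$ and $z_j'$. Since $G(z_j')\ge G(z_j)$, the tests together earn at least
$$\sum_j\chi_j\big(\mathbb I\{j>l\}-G(z_j)\big)\ge\sum_j\chi_j\Big(\mathbb I\{j>l\}-\frac jm\Big)=\frac1m\sum_{l'=0}^{m-1}S_{l'}-S_l,$$
where $S_l=\sum_{j\le l}\chi_j$.

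Now $\chi_j\equiv2/m\pmod2$, so $S_l\equiv2l/m\pmod 2$. The numbers $S_0,\dots,S_{m-1}$ are thus distinct multiples of $2/m$. Their mean exceeds their minimum by at least $\frac2m\cdot\frac{m-1}2=1-\frac1m$. The adversary plays the minimizing $l$ at every step, and (1) gives the claim. ∎

### B.2 Proof of Theorem 3

*Part 1.* Inequality (5) still holds. Given the past and $y_\tau$, the variable $\gamma_\tau$ has nonpositive mean and range at most $ND=2$. By the maximal Azuma–Hoeffding inequality, its partial sums exceed $N^{7/4}$ during an epoch with probability at most $e^{-\sqrt N/2}$.

Almost surely this happens in only finitely many epochs, and this event does not depend on $Z$. In all other epochs the first term of (5) is at most $N^{11/4}=o(N^3)$. Summing over epochs gives $\limsup_TC_T(Z)\le1/2$ for all finite $Z$.

*Part 2.* Let $q_i=\epsilon_i+2\sum_{j<i}\epsilon_j$. Let $g_i$ be the test equal to $+1$ below $q_i$ and $-1$ otherwise. The adversary maintains disjoint nondegenerate closed intervals $J_1<\dots<J_k$ in $(0,1)$.

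At step $t$ it draws $u_i$ uniformly from $J_i$ for every $i$. Independently, it draws an index $\iota$ with $\Pr(\iota=i)=2\epsilon_i$, and it plays $y_t=u_\iota$.

The function $g_i\circ G_t$ has at most one jump, and $u_i$ is independent of $G_t$ given the past. So almost surely $u_i$ is interior to $J_i$ and $g_i\circ G_t$ has a constant value $\sigma_{ti}$ in a neighborhood of $u_i$. After the step, the adversary shrinks $J_i$ to a closed subinterval of this neighborhood. It takes one strictly to the right of $u_i$ if $\sigma_{ti}=1$, and strictly to the left otherwise.

Let $z_i$ lie in all the successive intervals $J_i$. Then $g_i(G_t(z_i))=\sigma_{ti}$, and
$$o_{ti}:=\mathbb I\{y_t\le z_i\}=\mathbb I\{\iota<i\}+\mathbb I\{\iota=i,\ \sigma_{ti}=1\}.$$
This label is determined by the end of step $t$. Given the past and $\sigma_{ti}$, its mean is $q_i+\sigma_{ti}\epsilon_i$. Hence $\sigma_{ti}(o_{ti}-q_i)-\epsilon_i$ is a bounded martingale difference. Also,
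$$\sigma_{ti}(o_{ti}-G_t(z_i))\ge\sigma_{ti}(o_{ti}-q_i).$$
The martingale strong law and (1) finish the proof. ∎

## Appendix C: Budgets and discrepancy

### C.1 Proof of Theorem 4

**Lower bound.** Fix $q,\alpha,\alpha'$. Test event $i$ with the function equal to $\alpha_i$ below $q_i$ and $-\alpha_i'$ otherwise. A forecast $p$ produces a vector $\chi$ of test values with
$$\langle\chi,a_y-p\rangle\ge\langle\chi,a_y-q\rangle.$$
The adversary chooses $y$ to maximize the right side. Apply (1) and take the supremum over $q,\alpha,\alpha'$.

**Upper bound.** Fix $\eta,\theta\in(0,1)$ and an interior point $c$ of $\mathcal P$. Let $\mathcal P_\theta=(1-\theta)\mathcal P+\theta c$. Take $N$ large enough that all points within sup-distance $1/N$ of $\mathcal P_\theta$ lie in $\mathcal P$.

Maintain functions $g_i:\mathcal V\to[-1,1]$, initially zero, and interpolate them linearly between levels. At each step, let $x=(1-\theta)q+\theta c$ maximize $\sum_i\int_{1/2}^{x_i}g_i$ over $\mathcal P_\theta$. First-order optimality gives
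$$\sum_ig_i(x_i)(a_{yi}-q_i)\le0\quad\text{for all }y.$$

At the two levels surrounding $x_i$, the difference $g_i(\cdot)-g_i(x_i)$ takes one value in $[0,2]$ and one in $[-2,0]$. By the definition of $\operatorname{disc}^+$, we can therefore choose each $p_i$ among these two levels so that
$$\sum_ig_i(p_i)(a_{yi}-q_i)\le2\operatorname{disc}^+(A)\quad\text{for all }y.$$
Announce $p$, which lies in $\mathcal P$. After seeing $y$, put $r_i=a_{yi}-q_i$, add $\eta r_i$ to $g_i(p_i)$, and clip the result to $[-1,1]$.

The regret bound for online gradient ascent, applied at each level, gives
$$\sum_v\Big|\sum_{t:\,p_{ti}=v}r_{ti}\Big|\le\sum_tg_{ti}(p_{ti})r_{ti}+\frac N{2\eta}+\frac{\eta T}2.$$
Since $|p_i-q_i|\le\theta+1/N$, summing over $i$ yields
$$\beta(A)\le2\operatorname{disc}^+(A)+k\big(\tfrac\eta2+\theta+\tfrac1N\big).$$
The last term can be made arbitrarily small. ∎

### C.2 The upper bound in Theorem 5

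We add weights to Nikolov's argument [16]. Order the points by decreasing last coordinate, and use primes for the first $d-1$ coordinates. By [16, Lemma 7], there are vectors with
$$\langle u_{y'},w_i\rangle=\mathbb I\{y'\le z_i'\},\qquad\|w_i\|_2\le1,\qquad\|u_{y'}\|_2=O(\log^{d-1}k).$$
At most $(k+1)^{d-1}$ different vectors $u_{y'}$ are needed. By a union bound, for some $\Delta=O(\log^{d-1/2}k)$ the set $K=\{w:|\langle u_{y'},w\rangle|\le\Delta/5\ \text{for all }y'\}$ has Gaussian measure above $1-\frac1{2k}$.

Banaszczyk's theorem [19] states that, for a symmetric convex set $K$ of this measure, any $k$ vectors of norm at most one can be signed so that all partial sums lie in $5K$. Apply it to the vectors $c_iw_i$, for any $c\in[0,1]^k$. The condition on the last coordinate selects a prefix of the points, so we get signs $\varepsilon$ with $\|A\operatorname{diag}(c)\varepsilon\|_\infty\le\Delta$.

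The rounding theorem of [20] states the following. If every column submatrix of $B$ has a signed column sum of sup norm at most $H$, then every $u\in[0,1]^k$ has some $e\in\{0,1\}^k$ with $\|B(e-u)\|_\infty\le H$.

Take $B=A\operatorname{diag}(\alpha+\alpha')$, $H=2\Delta$ and $u_i=\alpha_i'/(\alpha_i+\alpha_i')$, with $0/0=0$. This gives $\chi_i\in\{\alpha_i,-\alpha_i'\}$ with $\|A\chi\|_\infty\le2\Delta$. Hence $\operatorname{disc}^+(A)\le4\Delta$, and Theorem 4 applies. ∎

### C.3 The lower bound in every dimension

We adapt the volume argument of [20]. Let $\delta=\operatorname{disc}^+(A)$, and let $B$ be a nonsingular $r\times r$ submatrix of $A$. Let $q$ be the average of the corresponding $r$ rows of $A$ and the zero row.

Given $u\in[0,1]^r$, take $\alpha=1-u$ and $\alpha'=u$ on the columns of $B$, and zero elsewhere. Then some $e\in\{0,1\}^r$ satisfies
$$B(e-u)\in S:=\Big\{w\in\mathbb R^r:\max(0,w_1,\dots,w_r)-\frac{\sum_jw_j}{r+1}\le\delta\Big\}.$$
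So the integer translates of $B^{-1}S$ cover $\mathbb R^r$, which forces $|\det B|\le\operatorname{vol}S$.

The set $S$ is a simplex. Its vertices are $(r+1)\delta$ times the all-ones vector and $-(r+1)\delta$ times each coordinate vector. Its volume is $(r+1)^{r+1}\delta^r/r!\le(2\mathrm e\delta)^r$. Therefore
$$\operatorname{disc}^+(A)\ge\frac{\operatorname{detlb}(A)}{2\mathrm e},\qquad\operatorname{detlb}(A):=\max_{r,B}|\det B|^{1/r}.$$

For $Z=\{1,\dots,n\}^d$, the matrix $A$ contains the $d$-fold Kronecker power of the triangular all-ones matrix. By [15], that power has factorization norm $\gamma_2=\Theta(\log^dn)$, and every matrix satisfies $\gamma_2\le O(\log\operatorname{rank})\cdot\operatorname{detlb}$. Taking $n=\lfloor k^{1/d}\rfloor$ gives $\beta_d(k)=\Omega(\log^{d-1}k)$. ∎

### C.4 The sharp lower bound in the plane

**The points.** Let $k=L3^n$, with $L=\Theta(n)$ chosen below. Draw independent uniform digits $\xi_{ij}\in\{-1,0,1\}$ and set
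$$z_i=(i,h_i),\qquad h_i=\tfrac12+\sum_{j=1}^n\xi_{ij}3^{-j},\qquad i=1,\dots,k.$$
For $0\le j\le n$, split $[0,1]$ into *strips* of length $3^{-j}$, and split $\{1,\dots,k\}$ into *blocks* of $L3^j$ consecutive indices. We call $j$ their depth. No $h_i$ is an endpoint of a strip.

**A potential.** Fix $\chi\in\{\pm1\}^k$. For a strip $J$, let $\Gamma_J(s)$ be the average of $\langle\chi,a_{(s,h)}\rangle$ over the two endpoints $h$ of $J$. A point $i\ge s$ contributes $\chi_i$, $\chi_i/2$ or $0$ to $\Gamma_J(s)$, according as $h_i$ is above, inside or below $J$.

For a block $I$, put
$$\phi_I(f)=\max_{s\in I}f(s)-\operatorname*{avg}_{s\in I}f(s).$$
Let $\Phi_j$ be the average of $\phi_I(\Gamma_J)$ over blocks and strips of depth $j$. Then
$$\Phi_0\ge0,\qquad\Phi_n\le\max_y\langle\chi,a_y-q\rangle.\tag{6}$$
Here $q$ is the mean of $a_{(s,h)}$, with $s$ uniform and $h$ a random endpoint of a uniform strip of depth $n$. It does not depend on $\chi$.

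If $J$ has depth $j-1$, the average of $\Gamma_{J'}$ over its three children $J'$ is $\Gamma_J+\nu_J$, where
$$\nu_J(s)=\frac13\sum_{i\ge s,\ h_i\in J}\chi_i\xi_{ij}.$$
Let $Y_j$ be the average of $\phi_I(\Gamma_J+\nu_J)$ over the $3^{n-1}$ pairs in which $I$ has depth $j$ and $J$ has depth $j-1$. Since $\phi_I$ is convex, $\Phi_j\ge Y_j$.

**Expected growth.** Write $\mathbb E_{j-1}$ for expectation given the first $j-1$ digits of all points. Fix such a pair $(I,J)$, and let $I_1,I_2,I_3$ be the thirds of $I$ in order. Let $s_l$ maximize $\Gamma_J$ on $I_l$, and put $U_l=\Gamma_J(s_l)+\nu_J(s_l)$. Since $\nu_J$ has conditional mean zero,
$$\mathbb E_{j-1}\phi_I(\Gamma_J+\nu_J)-\frac13\sum_l\phi_{I_l}(\Gamma_J)\ge\mathbb E_{j-1}\Big[\max_lU_l-\frac13\sum_lU_l\Big]\ge\frac13\,\mathbb E_{j-1}|U_1-U_3|.$$

Let $m_{I,J}=|\{i\in I_2:h_i\in J\}|$. The difference $U_1-U_3$ is the sum of the $m_{I,J}$ symmetric terms $\chi_i\xi_{ij}/3$ from these points and an independent remainder. By symmetry and Khintchine's inequality, the last display is at least $c\sqrt{m_{I,J}}$ for an absolute $c>0$.

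Each $m_{I,J}$ is binomial with mean $L$, so Chebyshev's inequality gives $\Pr(m_{I,J}<L/2)\le4/L$. By Markov's inequality, with probability at least $1-8/L$, at least half of all $n3^{n-1}$ pairs have $m_{I,J}\ge L/2$. This event does not depend on $\chi$. On it, for an absolute $c_1>0$ and every $\chi$,
$$\sum_{j=1}^n(\mathbb E_{j-1}Y_j-\Phi_{j-1})\ge c_1n\sqrt L.$$

**Concentration.** Changing $\xi_{ij}$ adds a multiple of $\mathbb I\{s\le i\}$, of size at most $2/3$, to one function $\nu_J$. This affects $\phi_I$ only for the block containing $i$. So it changes $Y_j$ by at most $2\cdot3^{-n}$.

Reveal the $nk$ digits in order of $j$. The Azuma–Hoeffding inequality gives
$$\Pr\Big(\sum_j(Y_j-\mathbb E_{j-1}Y_j)\le-2L\sqrt n\Big)\le \mathrm e^{-2k}.$$

Take $L=\lfloor c_1^2n/16\rfloor$ and a union bound over the $2^k$ choices of $\chi$. For large $n$, some choice of points satisfies
$$\Phi_n\ge c_1n\sqrt L-2L\sqrt n\ge\tfrac12c_1n\sqrt L=\Omega(n^{3/2})\quad\text{for every }\chi.$$
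By (6) with $\alpha=\alpha'=\mathbf 1$, this point set has $\operatorname{disc}^+(A)=\Omega(\log^{3/2}k)$. Theorem 4 and the monotonicity of $\beta_2(k)$ in $k$ complete the proof of Theorem 5. ∎
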